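# Necessary and Sufficient Coefficient Conditions for Second-Order Primal-Dual Dynamics for Convex-Concave Bilinear Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order primal-dual systems for bilinear saddle point problems depend on a viscous damping $\alpha(t)$, a time scaling $\beta(t)$ and an extrapolation coefficient. Lyapunov analysis has supplied several sufficient compatibility conditions on these functions. We determine which condition is actually needed. For the extrapolation $\theta t$, under a regularity assumption and the usual lower bound on the damping, the answer is governed by the single function
$$t^{1-1/\theta}\beta(t)\int_t^{+\infty}e^{-\int_t^\tau\alpha}\,d\tau .$$
The accelerated exponent of the primal-dual gap holds on every problem if and only if the total increase of the logarithm of this function is $o(\log t)$. For coefficients that oscillate almost periodically in $\log t$, boundedness, weak convergence and the rate $\mathcal O(1/(t^2\beta(t)))$ are each equivalent to this function being nonincreasing. Necessity is proved by constructing smooth problems in Hilbert space whose trajectories tend to infinity. In particular, adding friction can destroy convergence: for $\theta=1/2$ and $\beta\equiv1$, the dampings $4/t$ and $6/t$ always work, while $(5+\sin\log t)/t$ does not. We also characterize problem-independent estimates in fixed finite dimension, find the sharp band in which the damping may vary freely, and show that the same threshold governs minimum-norm selection under weak Tikhonov regularization.

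## 1 Introduction

Damped second-order dynamical systems are a standard model for accelerated optimization methods. Their behavior depends on a few coefficient functions, and a basic question is which choices of these functions work on every problem.

For the minimization of a smooth convex function $f$, the model system is
$$\ddot x(t)+\alpha(t)\dot x(t)+\nabla f(x(t))=0. \tag{AVD}$$
Su et al. [2] obtained the rate $\mathcal O(t^{-2})$ for $\alpha(t)=\alpha/t$ with $\alpha\ge3$. Convergence of the trajectories at $\alpha=3$ was settled by Jang and Ryu [3]; see also Boţ et al. [4]. Attouch and Cabot [5] treated general damping by means of the function
$$\Gamma(t):=\int_t^{+\infty}\exp\Big(-\int_t^\tau\alpha\Big)\,d\tau . \tag{1}$$
Attouch et al. [6] added a Tikhonov term in order to select the minimizer of minimum norm.

For linearly constrained problems, He et al. [7] and Attouch et al. [8] studied primal-dual systems with general coefficients. The conditions in [8] form a system of differential relations involving a free auxiliary function. Boţ and Nguyen [9] proved weak convergence of the trajectories for the damping $\alpha/t$.

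This paper concerns the bilinear saddle point problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y):=f(x)+\langle Kx,y\rangle-g(y) \tag{2}$$
and, for $t\ge t_0>0$, the system
$$\begin{cases}\ddot x+\alpha(t)\dot x+\beta(t)\big(\nabla f(x)+K^*(y+\vartheta(t)\dot y)+\epsilon(t)x\big)=0,\\ \ddot y+\alpha(t)\dot y+\beta(t)\big(\nabla g(y)-K(x+\vartheta(t)\dot x)+\epsilon(t)y\big)=0.\end{cases} \tag{GTRD}$$
For $\epsilon\equiv0$, it was introduced by Zeng et al. [10] with damping $\alpha/t$, and by He et al. [11] with general coefficients. Trajectory convergence for the damping $\alpha/t$ was studied by Ding et al. [12] and by He and Fang [13], who cover $\beta\equiv1$, $\vartheta(t)=\theta t$ and $\frac1{\alpha-1}\le\theta\le\frac12$. Sun et al. [14] introduced Tikhonov terms for slowly damped systems. Li and Xiao [15] obtained minimum-norm selection for a different system with damping $\alpha/t$ and regularization $c/t^2$.

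Our starting point is the work of Zhang and Zhang [1], who set out to describe the admissible coefficients without prescribing a damping profile. For $\vartheta(t)=\theta t$ they proposed the sufficient conditions
$$(\mathcal K_1)\ \ \theta t\alpha\ge1+\theta,\qquad(\mathcal K_2)\ \ (2\theta-1)\beta+\theta t\dot\beta\le0,\qquad(\mathcal K_3)\ \ \alpha+t\dot\alpha\le t\beta\epsilon .$$
Without regularization, $(\mathcal K_3)$ forbids any increase of $t\alpha(t)$. One might expect this restriction to be an artifact of the proof, since more friction should only help. To our knowledge, no converse result for general coefficient functions was available to decide such questions.

We show that a restriction is needed and identify it. The relevant conditions are
$$\vartheta(t)\Big(\alpha(t)+\frac1{\Gamma(t)}\Big)\ge2+\dot\vartheta(t), \tag{$\mathcal C_1$}$$
$$t\mapsto\vartheta(t)\beta(t)\Gamma(t)\exp\Big(-\int_{t_0}^t\frac{d\tau}{\vartheta(\tau)}\Big)\ \text{ is nonincreasing}. \tag{$\mathcal C_2$}$$
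Condition $(\mathcal C_1)$ is weaker than $(\mathcal K_1)$. Condition $(\mathcal C_2)$ replaces both $(\mathcal K_2)$ and $(\mathcal K_3)$ and involves no derivative of $\alpha$. Under the regularity Assumption 2.2 below, our results are the following.

1. **An exact criterion.** Let $(\mathcal C_1)$ hold and $\epsilon\equiv0$. The accelerated exponent holds on every problem if and only if the violation of $(\mathcal C_2)$ has mean zero. For almost periodic coefficients, boundedness, weak convergence and the exact accelerated rate are each equivalent to $(\mathcal C_2)$ (Theorem 3.3).
2. **A converse in finite dimension.** For almost periodic coefficients, an estimate with a problem-independent constant holds on $\mathbb R^8\times\mathbb R^8$ if and only if both $(\mathcal C_1)$ and $(\mathcal C_2)$ hold (Theorem 3.4). No other Lyapunov function can give such an estimate in a larger range.
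3. **The sharp damping band.** For $\vartheta(t)=\theta t$, $\beta(t)=t^\beta$ and $\alpha_1\ge1+1/\theta$, all profiles with $\alpha_1\le t\alpha(t)\le\alpha_2$ work if and only if $\alpha_2-\alpha_1\le1/\theta-\beta-2$ (Theorem 3.5).
4. **Minimum-norm selection.** The strict forms of $(\mathcal C_1)$ and $(\mathcal C_2)$ give strong convergence without $(\mathcal K_3)$ or the path-motion condition of [1]. If $(\mathcal C_2)$ fails almost periodically, weak Tikhonov regularization does not even keep the trajectories bounded (Section 4).

The main new content is necessity. Our energy belongs to the family introduced in [8], with the auxiliary function chosen according to (1); we prove that this one choice is decisive. The counterexamples use convex interpolation [16], a tool familiar from performance estimation [17]. The new device is a set of additional coordinates of negligible size. Through the bilinear coupling, they let the trajectory store energy in the gap and recover it later.

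Section 2 normalizes the system and proves a realization lemma. Section 3 establishes the convergence and divergence theorems and the resulting criteria. Section 4 treats strong convergence, Section 5 gives explicit examples, and Section 6 concludes.

## 2 Preliminaries and Well-Posedness

The letters $c,C$ denote positive constants that may change from line to line. We write $U\asymp V$ if $cV\le U\le CV$.

### 2.1 Properties of Saddle Point Problems and the Normalized System

**Assumption 2.1.** The spaces $\mathcal X,\mathcal Y$ are real Hilbert spaces, $f$ and $g$ are convex with Lipschitz continuous gradients, $K$ is bounded and linear, and the saddle point set $\Omega$ of (2) is nonempty. We call such a problem *admissible*.

Put $z=(x,y)$, $F(z)=f(x)+g(y)$ and $S(x,y)=(K^*y,-Kx)$. Then $S^*=-S$, and $\Omega=\{z:\nabla F(z)+Sz=0\}$ is closed and convex. For $z^*=(x^*,y^*)\in\Omega$, the primal-dual gap is
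$$\mathcal G(z):=\mathcal L(x,y^*)-\mathcal L(x^*,y)=F(z)-F(z^*)-\langle\nabla F(z^*),z-z^*\rangle .$$
It is convex and nonnegative, and $\|\nabla\mathcal G\|^2\le2L\mathcal G$, where $L$ is a Lipschitz constant of $\nabla F$.

The gap does not depend on $z^*$ (cf. [13]). Indeed, for $z_1,z_2\in\Omega$, the gaps of each point relative to the other add up to $\langle\nabla F(z_1)-\nabla F(z_2),z_1-z_2\rangle=0$. Both therefore vanish, and $\nabla F(z_1)=\nabla F(z_2)$.

We use the time variable $s=\int_{t_0}^t d\tau/\vartheta(\tau)$ and denote $d/ds$ by a prime. Set
$$A:=\vartheta\alpha-\dot\vartheta,\qquad b:=\vartheta^2\beta,\qquad\kappa:=b'/b,\qquad\mathcal D\xi:=\xi''+A\xi' .$$
Then (GTRD) becomes
$$\mathcal Dz+b\big(\nabla\mathcal G(z)+S(z-z^*+z')+\epsilon z\big)=0. \tag{3}$$

**Assumption 2.2.** The functions $\alpha\in\mathcal C^1$ and $\beta,\vartheta\in\mathcal C^2$ are positive, and $\int_{t_0}^{+\infty}dt/\vartheta=+\infty$. The functions $A$ and $\kappa$ lie between positive constants, and $A',\kappa'$ are bounded. The function $\epsilon\in\mathcal C^1$ is nonnegative and nonincreasing, and tends to zero.

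Both assumptions are in force throughout. For $\vartheta(t)=\theta t$ we have
$$s=\theta^{-1}\log(t/t_0),\qquad A=\theta(t\alpha-1),\qquad\kappa=\theta(2+t\dot\beta/\beta).$$
Assumption 2.2 then asks that $t\alpha-1$ and $2+t\dot\beta/\beta$ lie between positive constants and have bounded derivatives with respect to $\log t$. Conditions $(\mathcal K_1)$–$(\mathcal K_3)$ read $A\ge1$, $\kappa\le1$ and $A'\le b\epsilon$.

The vector field of (3) is globally Lipschitz in $(z,z')$, locally uniformly in $s$. Hence Cauchy data at any time determine a unique $\mathcal C^2$ trajectory on $[0,+\infty)$.

Define
$$a(s):=\frac{\Gamma}{\vartheta}=\int_s^{+\infty}e^{-\int_s^\sigma A}\,d\sigma,\qquad B:=ab .$$
The function $a$ is the unique bounded solution of $a'=Aa-1$, and $1/\sup A\le a\le1/\inf A$. Finally, put
$$\mu:=1-a+\frac{a'}2=\frac{1-a+(A-1)a}{2},\qquad\lambda:=1-\frac{B'}B=1-\kappa-A+\frac1a. \tag{4}$$
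Both functions are bounded and have bounded derivatives, and
$$(\mathcal C_1)\iff\mu\ge0,\qquad\qquad(\mathcal C_2)\iff\lambda\ge0 .$$
With $\lambda_-=\max(-\lambda,0)$, the quantity
$$\Lambda(s):=\int_0^s\lambda_-$$
is the total increase of the logarithm of the function in $(\mathcal C_2)$.

We call the coefficients *almost periodic* if $A$ and $\kappa$ are restrictions of Bohr almost periodic functions of $s$. Since
$$\sup|a(\cdot+\sigma)-a|\le(\inf A)^{-2}\sup|A(\cdot+\sigma)-A|,$$
the functions $a,\lambda,\mu$ are then almost periodic too.

### 2.2 Auxiliary Results

For a curve $\xi$ in a Hilbert space, let
$$Q[\xi]:=\tfrac12\|\xi+a\xi'\|^2+\tfrac12a(1-a)\|\xi'\|^2=\tfrac12\|\xi\|^2+a\langle\xi,\xi'\rangle+\tfrac a2\|\xi'\|^2 .$$

**Lemma 2.1.**

(i) If $A\ge1$, then $\mu\ge0$. If $\inf A>1$, then $\inf\mu>0$. If $\mu\ge\mu_0$ for a constant $\mu_0\ge0$, then $a\le1-\mu_0$.

(ii) Every $\mathcal C^2$ curve satisfies
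$$(\xi+a\xi')'=a\mathcal D\xi,\qquad Q[\xi]'=a\langle\mathcal D\xi,\xi+\xi'\rangle-\mu\|\xi'\|^2. \tag{5}$$

(iii) Every $\mathcal C^1$ curve satisfies $\|\xi\|\le\max\{\|\xi(0)\|,\sup\|\xi+a\xi'\|\}$. If $\xi+a\xi'$ converges, then $\xi$ converges to the same limit. The same holds with $a$ replaced by $1$.

*Proof.* The first two claims in (i) follow from (4) and $a\le1/\inf A$. The inequality $\mu\ge\mu_0$ reads $(a-1+\mu_0)'\ge2(a-1+\mu_0)$, and a bounded solution of this inequality is nonpositive. Part (ii) follows by differentiation, using $Aa=1+a'$. For (iii), variation of constants expresses $\xi(s)$ as a weighted average of $\xi(0)$ and of the values of $\xi+a\xi'$ on $[0,s]$. The weights decay exponentially into the past. ∎

**Lemma 2.2** (Azagra and Mudarra [16, Theorem 1.3]). Let $(x_i,f_i,\gamma_i)$ be any family in $\mathcal H\times\mathbb R\times\mathcal H$, where $\mathcal H$ is a Hilbert space. Suppose that, for some $L>0$ and all $i,j$,
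$$f_j-f_i-\langle\gamma_i,x_j-x_i\rangle\ge\tfrac1{2L}\|\gamma_i-\gamma_j\|^2 .$$
Then there is a convex function $f$ on $\mathcal H$ with $L$-Lipschitz gradient such that $f(x_i)=f_i$ and $\nabla f(x_i)=\gamma_i$ for all $i$.

The hypothesis forces the data to agree whenever $x_i=x_j$, so repeated points are allowed.

The next lemma turns a prescribed curve $\xi$ into a trajectory. The curve $\zeta$ supplies the additional coordinates. We write
$$d=d(s,\sigma):=\min\{1,|s-\sigma|\}.$$

**Lemma 2.3** (Realization). Let $I=[0,T]$ or $I=[0,+\infty)$, and let $\epsilon'$ be bounded on $I$. Let $m\in\mathcal C^1(I)$ be positive, with $-Cm\le m'\le-cm$. Given Hilbert spaces $\mathcal H_0,\mathcal H_1$, curves $\xi\in\mathcal C^2(I;\mathcal H_0)$ and $\zeta=(\zeta_1,\zeta_2)\in\mathcal C^3(I;\mathcal H_1^2)$, and a function $G:I\to\mathbb R$, put
$$u:=-\mathcal D\xi/b-\epsilon\xi,\qquad\omega(s,\sigma):=\langle\zeta_2(s),\zeta_1(\sigma)\rangle-\langle\zeta_1(s),\zeta_2(\sigma)\rangle,$$
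$$D(s,\sigma):=G(\sigma)-G(s)-\langle u(s),\xi(\sigma)-\xi(s)\rangle+\omega(s,\sigma)+\partial_1\omega(s,\sigma)-\partial_1\omega(s,s).$$
Suppose that $u\in\mathcal C^1$ and that, for all $s,\sigma\in I$:

- (R1) $\|u\|^2+\|u'\|^2+\sum_{j=0}^3\|\zeta^{(j)}\|^2\le Cm$;
- (R2) $G\ge cm$ and $\langle u,\xi\rangle-\partial_1\omega(s,s)-G\ge cm$;
- (R3) $D(s,\sigma)\ge c\,d^2\,(m(s)+m(\sigma))$.

Then, for every sufficiently small $\iota>0$, there is an admissible problem with $\mathcal X=\mathcal Y=\mathcal H_0\times\mathcal H_1^2$ and $0\in\Omega$ for which $x=y=(\xi,\iota\zeta)$ solves (3) on $I$. Along this trajectory, $G\le\mathcal G\le3G$.

*Proof.* The operator $J(x_0,x_1,x_2):=\iota^{-2}(0,x_2,-x_1)$ is bounded and skew-adjoint. The curve $x:=(\xi,\iota\zeta)$ satisfies $\langle Jx(s),x(\sigma)\rangle=\omega(s,\sigma)$. Define
$$\hat u:=-\frac{\mathcal D\zeta}b-\epsilon\zeta,\qquad\hat W(s):=-\int_s^{\sup I}\langle\hat u,\zeta'\rangle,$$
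$$G_\iota:=G+\iota^2\hat W,\qquad\gamma:=(u,\iota\hat u)-J(x+x').$$
Since $b$ is increasing, (R1) gives $\|\hat u\|^2+\|\hat u'\|^2+|\hat W|\le Cm$. Let
$$\hat D(s,\sigma):=\hat W(\sigma)-\hat W(s)-\langle\hat u(s),\zeta(\sigma)-\zeta(s)\rangle=\int_s^\sigma\langle\hat u(v)-\hat u(s),\zeta'(v)\rangle\,dv .$$
Using the first expression when $|s-\sigma|\ge1$ and the second otherwise, we get $|\hat D|\le Cd^2(m(s)+m(\sigma))$. Direct substitution gives
$$G_\iota(\sigma)-G_\iota(s)-\langle\gamma(s),x(\sigma)-x(s)\rangle=D+\iota^2\hat D,$$
$$\langle\gamma,x\rangle-G_\iota=\langle u,\xi\rangle-\partial_1\omega(s,s)-G+\iota^2\big(\langle\hat u,\zeta\rangle-\hat W\big).$$
For small $\iota$, the first quantity is at least $cd^2(m(s)+m(\sigma))$, the second is at least $cm$, and $|G_\iota-G|\le G/2$.

Fix such an $\iota$. Then $\|\gamma\|^2+\|\gamma'\|^2\le C_\iota m$, and hence
$$\|\gamma(s)-\gamma(\sigma)\|^2\le C_\iota d^2(m(s)+m(\sigma)).$$
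Lemma 2.2 therefore applies to the triples $(x(s),G_\iota(s),\gamma(s))$, $s\in I$, together with $(0,0,0)$. Let $f$ be the resulting function, and take $g=f$ and $K=-J$. Then $S(x,y)=(Jy,Jx)$ and the origin is a saddle point. For $y=x$, both components of (3) reduce to
$$\mathcal Dx+b\big(\gamma+J(x+x')+\epsilon x\big)=0,$$
which holds by the definition of $\gamma$. The gap along the trajectory equals $2G_\iota$. ∎

## 3 Asymptotic Convergence and Divergence

### 3.1 Case $\int_0^{+\infty}\lambda_-\,ds<+\infty$

Let $z$ be a trajectory and let $z^*\in\Omega$. Put $p:=B\epsilon$ and
$$\mathcal E:=B\,\mathcal G(z)+\tfrac p2\|z\|^2+Q[z-z^*].$$
For $\epsilon\equiv0$, this is the energy of [8] with auxiliary function $\sqrt{\Gamma/\vartheta}$. Under $(\mathcal C_1)$, all three terms are nonnegative by Lemma 2.1(i).

**Lemma 3.1.** We have $p-p'\ge\lambda p$ and
$$\mathcal E'\le-\lambda B\,\mathcal G(z)-\frac{p-p'}2\|z\|^2-\frac p2\|z-z^*\|^2-\mu\|z'\|^2+\frac p2\|z^*\|^2. \tag{6}$$

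*Proof.* First, $p-p'=\lambda p-B\epsilon'\ge\lambda p$. By (3), (5) and the skew-adjointness of $S$,
$$Q[z-z^*]'=-\langle B\nabla\mathcal G(z)+pz,\ z-z^*+z'\rangle-\mu\|z'\|^2 .$$
Hence
$$\mathcal E'=B'\mathcal G(z)-B\langle\nabla\mathcal G(z),z-z^*\rangle+\tfrac{p'}2\|z\|^2-p\langle z,z-z^*\rangle-\mu\|z'\|^2 .$$
Now use $\langle\nabla\mathcal G(z),z-z^*\rangle\ge\mathcal G(z)$ and $2\langle z,z-z^*\rangle=\|z\|^2+\|z-z^*\|^2-\|z^*\|^2$. ∎

**Lemma 3.2.** If $z$ is bounded, $z'/b\to0$ and $\mathcal G(z)\to0$, then every weak cluster point of $z$ lies in $\Omega$.

*Proof.* Let $Y:=S(z-z^*)+z'/b$. By (3),
$$Y+Y'=-\nabla\mathcal G(z)-\epsilon z+(1-\kappa-A)z'/b\to0 .$$
Lemma 2.1(iii) gives $Y\to0$, so $S(z-z^*)\to0$. A weak cluster point $\bar z$ therefore satisfies $S\bar z=Sz^*$. Weak lower semicontinuity gives $\mathcal G(\bar z)=0$, so $\nabla F(\bar z)=\nabla F(z^*)$. Thus $\bar z\in\Omega$. ∎

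**Theorem 3.1.** Suppose that $(\mathcal C_1)$ holds. Then every trajectory satisfies
$$\mathcal E(s)\le e^{\Lambda(s)}\Big(\mathcal E(0)+\tfrac12\|z^*\|^2\int_0^sp\Big). \tag{7}$$
If, moreover, $\Lambda$ is bounded and $\int_{t_0}^{+\infty}\vartheta\beta\epsilon\,dt<+\infty$, then $z(t)$ converges weakly to a saddle point, and
$$\mathcal G(z(t))=\mathcal O\Big(\frac1{\vartheta(t)^2\beta(t)}\Big),\qquad\|\dot z(t)\|=\mathcal O\Big(\frac1{\vartheta(t)}\Big).$$

*Proof.* By (6), $\mathcal E'\le\lambda_-\mathcal E+\frac p2\|z^*\|^2$, which gives (7).

Under the additional hypotheses, $p$ is integrable in $s$. So $\mathcal E$ is bounded, and it converges because the positive part of $\mathcal E'$ is integrable. Since $a\asymp1$, the gap estimate follows. The curve $z+az'$ is bounded, so $z$ and $z'=\vartheta\dot z$ are bounded by Lemma 2.1(iii).

By Lemma 3.2, all weak cluster points lie in $\Omega$. To prove that there is only one, we compare energies as in [3, 4, 13]. Let $z_1,z_2$ be weak cluster points. The difference of the corresponding energies is $\langle z+az',z_2-z_1\rangle$ plus a constant, and it converges. By Lemma 2.1(iii), $\langle z,z_2-z_1\rangle$ converges. Hence $\langle z_1,z_2-z_1\rangle=\langle z_2,z_2-z_1\rangle$, that is, $z_1=z_2$. ∎

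**Remark 3.1.** Under Assumption 2.2, the hypotheses of [1, Theorem 3.1] imply those of Theorem 3.1. Indeed, $A'\le b\epsilon$ with $b\epsilon$ integrable, so $A$ has bounded variation. The formula
$$a'(s)=\int_s^{+\infty}(A(s)-A(\sigma))e^{-\int_s^\sigma A}\,d\sigma$$
then shows that $a'$ is integrable. Finally, $\kappa\le1$ gives $\lambda_-\le|a'|/a$.

### 3.2 Case $\liminf_{s\to+\infty}\lambda(s)<0$

When $\lambda<0$, the first term in (6) allows energy stored in the gap to grow. We construct one fixed problem that exploits this infinitely often.

Its trajectory is a slow spiral that keeps turning into new orthogonal directions. Near each time $s_n$ with $\lambda(s_n)<0$, it stores a fraction of order $\delta^6$ of its energy in the gap and recovers it with a gain. The turning has speed of order $\delta^4$. It provides the convexity needed for interpolation, at a cost of order $\delta^8$.

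**Proposition 3.1.** Let $\lambda_0>0$. There exist $\delta,c_1,C_1>0$ and $T\ge2$, depending only on $\lambda_0$ and the bounds in Assumption 2.2, with the following property. Suppose that
$$s_1\ge T,\qquad s_{n+1}-s_n\ge T,\qquad\lambda(s_n)\le-\lambda_0\qquad(n\ge1),$$
and that
$$b(s)\big(\epsilon(s)+|\epsilon'(s)|\big)\le\delta^8\big(1+\min_n|s-s_n|\big)^{-2}\qquad(s\ge0). \tag{8}$$
Put
$$\Sigma_n:=\sum_{j>n}\Big(\frac1{s_j-s_n}-\frac1{s_j}\Big),\qquad R_n:=c_1\exp(c_1n-C_1\Sigma_n).$$
Then some admissible problem on separable Hilbert spaces has a trajectory such that, for all $n\ge2$,
$$\|z(s)\|^2\ge R_n\ \text{ on }[s_{n-1},s_n],\qquad b(s_n)\,\mathcal G(z(s_n))\ge R_n .$$

*Proof.* Throughout, $\delta$ is small. The constants $c,C$ are independent of $\delta$, of $T\ge2$ and of the sequence $(s_n)$.

**Step 1: a curve on the unit sphere.** Choose an even function $\psi\in\mathcal C_c^\infty(\mathbb R)$, nonincreasing on $[0,+\infty)$, such that $\psi$ and its derivative have norm one in $\mathcal H_0=\mathcal H_1:=L^2(\mathbb R)$. Let
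$$\mathbf e(\tau):=\psi(\cdot-\tau),\qquad\rho(\Delta):=\langle\mathbf e(\tau),\mathbf e(\tau+\Delta)\rangle=(\psi*\psi)(\Delta).$$
Denote the $j$-th derivatives of these functions by $\mathbf e_j$ and $\rho_j$.

By the layer-cake formula, $\rho$ is a superposition of convolutions of indicators of symmetric intervals. It is therefore even, nonnegative and nonincreasing on $[0,+\infty)$. It vanishes for $|\Delta|\ge R$, for some $R\ge1$. Also $\rho(0)=1$, $\rho_2(0)=-1$ and $|\rho_2|\le1$. Hence
$$|\rho_1|\le|\Delta|,\qquad|\rho_1+\Delta|\le C|\Delta|^3,\qquad1-\rho\asymp\min\{1,\Delta^2\},\qquad|\rho+\rho_2|\le C(1-\rho). \tag{9}$$

**Step 2: the spiral.** Choose $\ell\in(0,\frac12)$ with $\ell\sup|\lambda'|\le\lambda_0/2$. Choose a smooth function $\Phi\ge0$ supported in $(-\ell,\ell)$ with $\Phi(0)=1$. With $c_0:=\frac12\min\{1,\inf A,\inf\kappa\}$, put
$$w(s):=\Big(\sum_n\frac1{1+c_0^2(s-s_n)^2}\Big)^{1/2},\qquad\varphi(s):=\sum_n\frac{b(s)}{b(s_n)}(\Phi+\Phi')(s-s_n).$$
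For every $n$,
$$(1+|s-s_n|)^{-1}\le w\le C,\qquad|(w^2)'|\le c_0w^2,\qquad|\varphi|+|\varphi'|\le Cw^2 .$$
In particular, (8) gives $b(\epsilon+|\epsilon'|)\le\delta^8w^2$. Define $\nu$, $r$ and $\tau$ by
$$\nu'+A\nu=-\delta^6\varphi-\delta^7w^2,\qquad\nu(0)=0,\qquad r(s):=\exp\int_0^s\nu, \tag{10}$$
$$\tau''+(A+2\nu)\tau'=\delta^4w,\qquad\tau(0)=0,\qquad\tau'(0)=\delta^4w(0). \tag{11}$$
Variation of constants and $c_0<\inf A$ give $|\nu|\le C\delta^6w^2$. The ratio $v:=\tau'/(\delta^4w)$ solves $v'+(A+2\nu+w'/w)v=1$ with $v(0)=1$, so $v\asymp1$. Using (10), (11) and their derivatives, we obtain
$$|\nu|+|\nu'|+|\nu''|\le C\delta^6w^2,\qquad\tau'\asymp\delta^4w,\qquad|\tau''|+|\tau'''|\le C\delta^4w. \tag{12}$$

Set
$$\xi:=r\,\mathbf e(\tau),\qquad m:=r^2w^2/b .$$
Then $-Cm\le m'\le-cm$. By (10) and (11), the vector $u=-\mathcal D\xi/b-\epsilon\xi$ satisfies
$$ru=N\mathbf e-k\,\mathbf e_1-P(\mathbf e+\mathbf e_2), \tag{13}$$
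where
$$k:=\frac{\delta^4wr^2}b,\qquad P:=\frac{r^2\tau'^2}b,\qquad N:=\frac{r^2}b\big(\delta^6\varphi+\delta^7w^2+\tau'^2-\nu^2-b\epsilon\big).$$
These functions obey
$$P\asymp k\tau'\asymp\delta^8m,\qquad|N|+|N'|\le C\delta^6m\le C\delta^2k,\qquad-Ck\le k'\le-ck. \tag{14}$$
It follows that $\|u\|^2+\|u'\|^2\le Cm/b$.

**Step 3: the gap and the additional coordinates.** Let
$$h(s):=\delta^6r(s)^2\sum_n\frac{\Phi(s-s_n)}{b(s_n)}\ge0 .$$
Then $|h^{(j)}|\le C\delta^6m$ for $j\le3$. Since $h+h'=\delta^6r^2\varphi/b+2\nu h$,
$$N-h-h'=\delta^7m+\mathcal O(\delta^8m). \tag{15}$$

Put $\tilde k:=k-N\nu/\tau'$. By (12), $\nu/\tau'$ and its derivative are $\mathcal O(\delta^2)$. Thus $\tilde k-k$ and its derivative are $\mathcal O(\delta^4k)$, which gives $\tilde k\asymp k$ and $-C\tilde k\le\tilde k'\le-c\tilde k$. Define
$$W(s):=\int_s^{+\infty}\tilde k\tau'\asymp\delta^8m(s),\qquad G:=h+W .$$

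Because $\tau'\ge c\delta^4/(1+|s-s_n|)$, there is $T_0=T_0(\delta)\ge1$ such that $|\tau(\sigma)-\tau(s)|\ge R$ whenever $|s-s_n|\le\ell$ and $|\sigma-s_n|\ge T_0$. Take $T:=2T_0+2$. Let $\chi$ be smooth, equal to $1$ on $[-T_0,T_0]$ and supported in $(-T_0-1,T_0+1)$. The translates $\chi(\cdot-s_n)$ have disjoint supports. Put
$$\zeta_1:=\sum_n m(s_n)^{1/2}\chi(s-s_n)\,\mathbf e(\tau),\qquad\zeta_2:=h\sum_n m(s_n)^{-1/2}\chi(s-s_n)\,\mathbf e(\tau).$$
On the support of $\chi(\cdot-s_n)$, the ratio $m/m(s_n)$ lies between positive constants depending on $\delta$ but not on $n$. Hence (R1) holds for each fixed $\delta$.

Write
$$\Delta:=\tau(\sigma)-\tau(s),\qquad q:=r(\sigma)/r(s).$$
If $h(s)\rho(\Delta)\ne0$, then $s$ and $\sigma$ both lie within $T_0$ of the same $s_n$. Therefore $\langle\zeta_2(s),\zeta_1(\sigma)\rangle=h(s)\rho(\Delta)$ for all $s,\sigma$, and
$$\omega(s,\sigma)=\rho(\Delta)\,(h(s)-h(\sigma)),\qquad\partial_1\omega(s,s)=h'(s).$$
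From now on, $\rho$ and $\rho_j$ are evaluated at $\Delta$. Other functions are evaluated at $s$ unless an argument is shown. By (13),
$$\langle u(s),\xi(\sigma)\rangle=q\big(N\rho+k\rho_1-P(\rho+\rho_2)\big),\qquad\langle u,\xi\rangle=N .$$
Condition (R2) now follows from (15) and $W\asymp\delta^8m$.

**Step 4: the convexity inequality (R3).** Substitution gives
$$\begin{aligned}D={}&W(\sigma)-W(s)-qk\rho_1+(1-q)\rho N\\&+\underbrace{\tau'\rho_1\,(h(\sigma)-h)}_{D_1}+\underbrace{(1-\rho)\big(N-h-h'+h(\sigma)\big)+qP(\rho+\rho_2)}_{D_2}.\end{aligned} \tag{16}$$
Every term containing $q$ vanishes for $|\Delta|\ge R$. Since $|\nu|\le C\delta^2\tau'$ and $\tau'\le C\delta^4$,
$$|q-1|\le C\delta^2|\Delta|\quad\text{and}\quad|\Delta|\le Cd\qquad\text{whenever }|\Delta|\le R. \tag{17}$$
By (9), (14) and (15),
$$D_2\ge\tfrac12(1-\rho)\delta^7m .$$

Next we bound $D_1$. For $\sigma>s$, we have $\rho_1\le0$ and $h(\sigma)-h(s)\le C\delta^6m(s)d$, because $m$ decreases. For $\sigma<s$, we have $\rho_1\ge0$ and $h(s)-h(\sigma)\le C\delta^6m(s)d$, because $h\ge0$. In both cases,
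$$D_1\ge-C\delta^{10}m|\rho_1|d\ge-C\delta^6k|\Delta|d. \tag{18}$$
Let $\Delta_0\in(0,1)$ be a small constant, fixed below independently of $\delta$.

*Suppose first that $\Delta\le\Delta_0$.* This includes all $\sigma\le s$. Put
$$\mathcal B:=W(\sigma)-W(s)+\tilde k\Delta=\int_s^\sigma\big(\tilde k(s)-\tilde k(v)\big)\tau'(v)\,dv .$$
The function $\tilde k$ decreases, and
$$|\tilde k(s)-\tilde k(v)|\ge c\,d(s,v)\max\{k(s),k(v)\}.$$
Let $I'$ consist of the points between $s$ and $\sigma$ at distance at least $d/2$ from $s$. This interval has length at least $d/2$. Since $\tau'$ varies by a bounded factor on unit intervals, $\int_{I'}\tau'\ge c|\Delta|$. The leftmost subinterval of $I'$ of length $d/2$ lies within distance $1$ of $\min\{s,\sigma\}$. Integrating over $I'$ and over this subinterval, respectively, we find
$$\mathcal B\ge c\,k|\Delta|d,\qquad\mathcal B\ge c\,\delta^8d^2\,(m(s)+m(\sigma)). \tag{19}$$

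By (16), (18) and $D_2\ge0$,
$$D\ge\mathcal B-k(q\rho_1+\Delta)+N\Big((1-q)\rho+\frac\nu{\tau'}\Delta\Big)-C\delta^6k|\Delta|d .$$
By (9), $\rho_1+\Delta\le0$ for $\Delta\le0$. By (9) and (17), $\rho_1+\Delta\le C\Delta_0|\Delta|d$ for $0\le\Delta\le\Delta_0$. Also $|(q-1)\rho_1|\le C\delta^2|\Delta|d$. Thus
$$q\rho_1+\Delta\le C(\Delta_0+\delta^2)|\Delta|d .$$

We claim that
$$\Big|(1-q)\rho+\frac\nu{\tau'}\Delta\Big|\le C\delta^2|\Delta|d .$$
If $d=1$, each of the two terms satisfies this bound. If $d<1$, then $|\Delta|\le R$, and
$$\log q=\int_s^\sigma\frac{\nu}{\tau'}\,\tau'\,dv=\frac{\nu(s)}{\tau'(s)}\Delta+\mathcal O(\delta^2|\Delta|d),\qquad(1-q)\rho=-\log q+\mathcal O(\delta^2\Delta^2).$$
Together with (17), this proves the claim.

Since $|N|\le C\delta^2k$, we conclude that
$$D\ge\mathcal B-C(\Delta_0+\delta^2)k|\Delta|d .$$
Fix $\Delta_0$ so small that, for all small $\delta$, the first bound in (19) gives $D\ge\mathcal B/2$. The second bound in (19) then gives (R3).

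*Suppose now that $\Delta>\Delta_0$.* Then $\sigma>s$, $-qk\rho_1\ge0$ and $W(\sigma)\ge0$. The terms $-W(s)$, $(1-q)\rho N$ and $D_1$ are each at least $-C\delta^8m$. Hence, for small $\delta$,
$$D\ge\tfrac12(1-\rho(\Delta_0))\delta^7m(s)-C\delta^8m(s)\ge c\delta^7m(s).$$
As $m(\sigma)\le m(s)$, (R3) holds in this case as well.

**Step 5: growth.** Lemma 2.3 provides an admissible problem and a trajectory with
$$\|z\|\ge r,\qquad b(s_n)\mathcal G(z(s_n))\ge b(s_n)h(s_n)=\delta^6r(s_n)^2 .$$
Applying (5) to $\log r$ and using (10), we get
$$\log r(s)+a(s)\nu(s)=-\delta^6\int_0^sa\varphi-\delta^7\int_0^saw^2 .$$
Integration by parts and $B-B'=\lambda B$ give
$$\int_{s_n-\ell}^{s_n+\ell}a\varphi=\frac1{b(s_n)}\int_{s_n-\ell}^{s_n+\ell}\lambda(s)B(s)\Phi(s-s_n)\,ds\le-c. \tag{20}$$
Integrating the series for $w^2$ term by term gives $\int_0^{s_n}w^2\le C(n+\Sigma_n)$. Thus, for $s\in[s_{n-1},s_n]$,
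$$\log r(s)\ge c\delta^6n-C\delta^7(n+\Sigma_n)-C .$$
Fixing a sufficiently small $\delta$ completes the proof. ∎

**Theorem 3.2.** In each of the following cases, some admissible problem on separable Hilbert spaces has a trajectory with the stated behavior.

(i) If $\epsilon\equiv0$ and $\liminf\lambda<0$, then $\|z\|\to+\infty$ and $\limsup b\,\mathcal G(z)=+\infty$.

(ii) If $\epsilon\equiv0$ and $\limsup\Lambda(s)/s>0$, then $\limsup b^{1-\eta}\mathcal G(z)=+\infty$ for some $\eta>0$.

(iii) Suppose that, for some $\lambda_0,T_1>0$, the set $\{\lambda\le-\lambda_0\}$ meets every interval of length $T_1$ in $[0,+\infty)$. There is $\epsilon_0>0$, independent of $\epsilon$, such that if $\limsup b(\epsilon+|\epsilon'|)<\epsilon_0$, then for some $\eta>0$,
$$\|z\|\ge b^{\eta}\ \text{ eventually},\qquad\limsup b^{1-\eta}\mathcal G(z)=+\infty .$$

*Proof.* (i) Take $\lambda_0>0$ with $\liminf\lambda<-\lambda_0$. Choose the points $s_n$ in Proposition 3.1 so that also $s_{n+1}\ge2s_n$. Then $\Sigma_n\le\sum_j2/s_j\le2$, so $R_n\to+\infty$.

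For the other two parts, let $E:=\{\lambda\le-\lambda_0\}$, $s_0:=0$ and $s_{n+1}:=\min(E\cap[s_n+T,+\infty))$. Since $s_j-s_n\ge j-n$,
$$\Sigma_n\le\sum_{i\ge1}\Big(\frac1i-\frac1{i+s_n}\Big)\le1+\log(1+s_n).$$
Recall also that $\log b(s)\asymp s$ for large $s$.

(ii) Choose $2\lambda_0=\limsup\Lambda(s)/s$. As $\Lambda(s)\le\lambda_0s+C|E\cap[0,s]|$, the set $E$ has positive upper density. Moreover, $|E\cap[0,s]|\le(n+1)T$ for $s_n\le s<s_{n+1}$. Hence $n\ge cs_n$ along a subsequence, and along it $R_n\ge e^{cs_n}$ eventually.

(iii) Here $s_{n+1}-s_n\le T+T_1$. Put $\epsilon_0:=\delta^8(1+T+T_1)^{-2}$. Move the origin of time forward until $b(\epsilon+|\epsilon'|)\le\epsilon_0$; the same $\delta$ and $T$ remain valid. Then (8) holds and $R_n\ge e^{cs_n}$ for all large $n$. Extend the resulting trajectory backward to $t_0$. ∎

### 3.3 Necessary and Sufficient Conditions

We can now state the main result.

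**Theorem 3.3.** Let $\epsilon\equiv0$ and suppose that $(\mathcal C_1)$ holds, as it does under $(\mathcal K_1)$.

(i) The estimate
$$\mathcal G(z(t))=\mathcal O\big((\vartheta(t)^2\beta(t))^{-1+\eta}\big)$$
holds for every $\eta>0$ and every trajectory of every admissible problem if and only if $\Lambda(s)=o(s)$.

(ii) If the coefficients are almost periodic, the following are equivalent:

- (a) condition $(\mathcal C_2)$ holds;
- (b) every trajectory of every admissible problem is bounded;
- (c) every such trajectory converges weakly to a saddle point;
- (d) every such trajectory satisfies $\mathcal G(z(t))=\mathcal O\big(1/(\vartheta(t)^2\beta(t))\big)$.

*Proof.* Part (i) follows from (7), the relation $\log b\asymp s$ and Theorem 3.2(ii).

In (ii), Theorem 3.1 shows that (a) implies (b), (c) and (d). If (a) fails, the almost periodic function $\lambda$ takes a negative value. It then satisfies the hypothesis of Theorem 3.2(iii), so (b), (c) and (d) all fail. ∎

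The counterexamples above are infinite-dimensional. The next theorem gives a converse in a fixed finite dimension, which also accounts for $(\mathcal C_1)$. It concerns the estimates that a Lyapunov argument such as that of [1] produces, where the constant depends only on the coefficients. Put
$$\mathcal I:=\mathcal G(z(t_0))+\|z(t_0)-z^*\|^2+\|\dot z(t_0)\|^2 .$$

**Theorem 3.4.** Let $\epsilon\equiv0$. Suppose that one of the estimates
$$\|z(t)-z^*\|^2\le C\,\mathcal I,\qquad\qquad\vartheta(t)^2\beta(t)\,\mathcal G(z(t))\le C\,\mathcal I \tag{21}$$
holds with a single constant $C$ for all admissible problems with $\mathcal X=\mathcal Y=\mathbb R^8$, all trajectories, all $z^*\in\Omega$ and all $t\ge t_0$. Then $\liminf\lambda\ge0$ and $\liminf\mu\ge0$.

Conversely, $(\mathcal C_1)$ and $(\mathcal C_2)$ imply both estimates in all Hilbert spaces. For almost periodic coefficients, each estimate in (21) is therefore equivalent to the conjunction of $(\mathcal C_1)$ and $(\mathcal C_2)$.

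*Proof.* The converse follows from (7) and Lemma 2.1(iii). The last assertion follows because an almost periodic function with nonnegative lower limit is nonnegative.

Suppose that $\liminf\lambda<0$ (case I) or $\liminf\mu<0$ (case II). There are $c,\ell>0$ and arbitrarily late intervals $[s_*-\ell,s_*+\ell]$ on which the function concerned is at most $-c$. Fix a smooth $\Phi\ge0$ supported in $(-\ell,\ell)$ with $\Phi(0)=1$, and a small $\eta>0$.

**Step 1: a planar curve.** We construct $\xi=(\xi_1,\xi_2)$ and $G_0\ge0$ such that
$$\langle\mathcal D\xi,\xi+\xi'\rangle+b(G_0+G_0')=0. \tag{22}$$
Start from rest at $(1,0)$, and alternate free motion with short episodes. During free motion, take $\xi_2=G_0=0$ and $\mathcal D\xi_1=0$. Then $\xi_1'$ decays exponentially, and $\xi_1+a\xi_1'$ keeps a constant value $\varrho>0$.

For the next episode, choose one of the above intervals so late that $|\xi_1'(s_*-\ell)|\le\eta\varrho$. Write $\Phi$ for $\Phi(\cdot-s_*)$ and set
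$$\begin{aligned}\text{I:}\quad&G_0=\eta\varrho^2\Phi/b(s_*),&&\xi_2=0,&&\varphi=b(\Phi+\Phi')/b(s_*);\\\text{II:}\quad&G_0=0,&&\xi_2=\sqrt\eta\,\varrho\,\Phi,&&\varphi=(\Phi+\Phi')\mathcal D\Phi .\end{aligned}$$
In both cases $|\varphi|\le C$, and (22) becomes
$$\mathcal D\xi_1=-\eta\varrho^2\varphi/(\xi_1+\xi_1').$$
As long as $\xi_1+\xi_1'\ge\varrho/2$, this equation gives $\xi_1'=\mathcal O(\eta\varrho)$ and $\xi_1=\varrho(1+\mathcal O(\eta))$. For small $\eta$, the solution therefore exists and obeys these bounds throughout the episode.

By (5), the episode multiplies $\varrho$ by $1-\eta\int a\varphi+\mathcal O(\eta^2)$. In case I, $\int a\varphi\le-c$ as in (20). In case II, integrating the second identity in (5) for $\Phi$ gives $\int a\varphi=\int\mu\Phi'^2\le-c$. After $n$ episodes, we thus have $\varrho\ge(1+c\eta)^n$.

Finally, begin one more episode of type I at a sufficiently late time, whatever the sign of $\lambda$, and stop at its center $T$. Then
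$$\xi_1(T)\ge\varrho/2,\qquad b(T)G_0(T)=\eta\varrho^2 .$$
On $[0,T]$, the function $u=-\mathcal D\xi/b$ is of class $\mathcal C^1$.

**Step 2: realization.** Put
$$G_1:=G_0+e^{-2s},\qquad W(s):=\int_0^s\langle u,\xi'\rangle,\qquad h_1:=G_1-W .$$
By (22), $\langle u,\xi\rangle-h_1'-G_1=e^{-2s}>0$. Choose a polynomial $h$ so close to $h_1$ in $\mathcal C^1([0,T])$ that $G:=h+W$ satisfies
$$G_1/2\le G\le2G_1,\qquad\langle u,\xi\rangle-h'-G>0 .$$
For $M>0$, take the following curves in $\mathbb R^3$:
$$\zeta_1=(1,\ e^{-s},\ se^{-s}),\qquad\zeta_2=(h,\ Ms^3e^{-s},\ -3Ms^2e^{-s}).$$
Then $\omega(s,\sigma)=h(s)-h(\sigma)+Me^{-s-\sigma}(s-\sigma)^3$. Hence $\partial_1\omega(s,s)=h'(s)$ and
$$D(s,\sigma)=\int_s^\sigma\langle u(v)-u(s),\xi'(v)\rangle\,dv+3Me^{-s-\sigma}(s-\sigma)^2 .$$
The integral is $\mathcal O((s-\sigma)^2)$ and does not depend on $M$. For large $M$, conditions (R1)–(R3) therefore hold on $[0,T]$ with $m=e^{-s}$.

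For small $\iota$, Lemma 2.3 gives a problem on $\mathbb R^8\times\mathbb R^8$ with $z^*=0$ and a trajectory such that
$$\mathcal I\le9,\qquad\|z(T)\|\ge\varrho/2,\qquad b(T)\mathcal G(z(T))\ge\eta\varrho^2/2 .$$
Since $n$ is arbitrary, both estimates in (21) fail. ∎

### 3.4 Particular Cases

Let $\vartheta(t)=\theta t$, $\beta(t)=t^\beta$ with $\beta\ge0$, and $\epsilon\equiv0$. We say that a damping profile *works* if every trajectory of every admissible problem converges weakly and has gap $\mathcal O(t^{-\beta-2})$.

**Theorem 3.5.** Let $1+1/\theta\le\alpha_1\le\alpha_2$. All profiles satisfying Assumption 2.2 and $\alpha_1\le t\alpha(t)\le\alpha_2$ work if and only if
$$\alpha_2-\alpha_1\le\frac1\theta-\beta-2. \tag{23}$$
If (23) fails, divergence occurs for a profile such that $t\alpha(t)$ is periodic in $\log t$ and equals $\alpha_1$ outside an arbitrarily small fraction of each period.

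*Proof.* Put $A_i:=\theta(\alpha_i-1)\ge1$. Condition $(\mathcal C_1)$ holds, and both $A$ and $1/a$ lie in $[A_1,A_2]$. By (4),
$$\lambda\ge1-\theta(\beta+2)-\theta(\alpha_2-\alpha_1)=:\lambda_* .$$
If (23) holds, then $\lambda_*\ge0$ and Theorem 3.1 applies.

Suppose that $\lambda_*<0$. Let $A$ be smooth and $1$-periodic, with values in $[A_1,A_2]$ and $A(0)=A_2$. Let it equal $A_1$ outside a small neighborhood of the integers. As this neighborhood shrinks, dominated convergence gives $a(0)\to1/A_1$, so $\lambda(0)\to\lambda_*<0$. Theorem 3.2(iii) then applies. ∎

At the critical value $\theta=1/(\beta+2)$, no recurrent oscillation of the damping is tolerated.

**Corollary 3.1.** Let $\theta=1/(\beta+2)$, and let $t\alpha(t)\ge\beta+3$ be almost periodic in $\log t$. The profile works if and only if $t\alpha(t)$ is constant.

*Proof.* Here $A\ge1$ and $\kappa=1$, so $\lambda=-a'/a$. By Theorem 3.3, the profile works exactly when $a$ is nonincreasing. A monotone almost periodic function is constant, and $a$ is constant exactly when $A$ is. ∎

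## 4 Strong Convergence of Trajectories

Let $\hat z:=\operatorname{Proj}_\Omega0$ be the minimum-norm saddle point. We show that the strict forms of our two conditions ensure its selection. The proof does not follow the regularized saddle path. It uses the variational inequality for $\hat z$ at weak cluster points, a classical device for first-order Tikhonov flows (see, e.g., [18]).

**Theorem 4.1.** Suppose that
$$\inf\mu>0,\qquad\liminf\lambda>0,\qquad\int_{t_0}^{+\infty}\vartheta\beta\epsilon\,dt=+\infty,$$
and that $\vartheta^2\beta\epsilon$ is either bounded or eventually nondecreasing. Then every trajectory converges strongly to $\hat z$, and
$$\mathcal G(z(t))=o\Big(\epsilon(t)+\frac1{\vartheta(t)^2\beta(t)}\Big).$$

*Proof.* All estimates below are for large $s$. By Lemma 2.1(i), $Q[\xi]\asymp\|\xi\|^2+\|\xi'\|^2$.

If $b\epsilon$ is bounded, put $H:=1$ and $\pi:=p$. Otherwise put $H:=b\epsilon$ and $\pi:=1$. In both cases $H$ is nondecreasing, and
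$$\int^{+\infty}\pi\,ds=+\infty,\qquad\pi\le C\min\{1,p\},\qquad p\asymp\pi H,\qquad H\asymp1+p .$$
For $\eta\ge0$, define
$$X_\eta:=\tfrac12\big(\|z\|^2-\|\hat z\|^2\big)+\eta,\qquad U_\eta:=B\,\mathcal G(z)+pX_\eta+Q[z-\hat z].$$
Inequality (6) with $z^*=\hat z$ becomes
$$U_\eta'\le-\lambda B\,\mathcal G(z)-(p-p')X_\eta-\tfrac p2\|z-\hat z\|^2-\mu\|z'\|^2+\eta p .$$
Suppose that $X_\eta\ge0$ eventually. Then $U_\eta\ge0$, and $p-p'\ge\lambda p$ gives $U_\eta'\le-c\pi U_\eta+\eta p$. Hence $(U_\eta/H)'\le-c\pi U_\eta/H+C\eta\pi$, and
$$\limsup_{s\to+\infty}U_\eta/H\le C\eta, \tag{24}$$
with $C$ independent of $\eta$.

First take $\eta=\frac12\|\hat z\|^2$, so that $X_\eta=\frac12\|z\|^2$. By (24), $z$ is bounded, $\|z'\|^2=\mathcal O(H)$ and $\mathcal G(z)=\mathcal O(H/b)$. Since $H/b\asymp\epsilon+1/b\to0$, Lemma 3.2 shows that all weak cluster points lie in $\Omega$. The characterization of the projection then gives
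$$\liminf\langle\hat z,z-\hat z\rangle\ge0 .$$

Now let $\eta>0$ be arbitrary. Eventually,
$$X_\eta=\tfrac12\|z-\hat z\|^2+\langle\hat z,z-\hat z\rangle+\eta\ge\tfrac12\|z-\hat z\|^2 .$$
Thus $U_\eta\ge B\,\mathcal G(z)+cH\|z-\hat z\|^2$. Apply (24) and let $\eta\to0$. ∎

**Corollary 4.1.** Let the coefficients be almost periodic with $\inf A>1$, and let $\epsilon=c_*/(\vartheta^2\beta)$ with $c_*>0$.

(i) If $\inf\lambda>0$, then for every $c_*$ all trajectories converge strongly to $\hat z$, with gap $o(1/(\vartheta^2\beta))$.

(ii) If $\inf\lambda<0$, then for every sufficiently small $c_*$ some admissible problem has a trajectory with $\|z(t)\|\to+\infty$.

*Proof.* Part (i) follows from Lemma 2.1(i) and Theorem 4.1. Part (ii) follows from Theorem 3.2(iii), since $b(\epsilon+|\epsilon'|)=c_*(1+\kappa)$. ∎

## 5 Examples

In these examples $\vartheta(t)=\theta t$, and $\epsilon\equiv0$ unless stated otherwise.

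**Example 5.1 (More friction can cause divergence).** Let $\theta=\frac12$ and $\beta\equiv1$. By Corollary 3.1, the profiles $4/t$ and $6/t$ work, whereas
$$\alpha(t)=\frac{5+\delta\sin\log t}{t}$$
fails for every $\delta\in(0,1]$. By Theorem 3.2(iii), some trajectory grows at least like a power of $t$. The same is true with $\epsilon(t)=c_*/t^2$ for small $c_*$.

This family of profiles appears in [1, Remark 4.1], where convergence is proved with the much stronger regularization $c/(\log t)^r$, $0<r<1$. In Hilbert space, the regularization is thus needed even to keep the trajectories bounded.

**Example 5.2 (An explicit threshold).** Let $\theta=\frac13$, $\beta\equiv1$, $0<\delta\le2$ and
$$\alpha(t)=\frac{1+40e^{-\delta\sin\log t}+\delta\cos\log t}{t}.$$
Conditions $(\mathcal K_1)$ and $(\mathcal K_2)$ hold strictly, and $(\mathcal K_3)$ fails for every $\delta$. Using $a'=Aa-1$, one checks that
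$$\Gamma(t)=\frac{t\,e^{\delta\sin\log t}}{40},\qquad\lambda=\frac{1-\delta\cos\log t}{3}.$$
By Theorem 3.3, this profile works if and only if $\delta\le1$. At $\delta=1$, the function $t\alpha(t)$ oscillates between about $16$ and $110$. An individual profile can therefore work far outside the band (23).

**Example 5.3 (Compensation by time scaling).** Keep $\theta$ and the damping of Example 5.2, with $1<\delta\le2$, and take
$$\beta(t)=t\,e^{-\delta\sin\log t}.$$
Then $\kappa=1-\frac\delta3\cos\log t$ and $\lambda\equiv0$. Both $(\mathcal K_2)$ and $(\mathcal K_3)$ fail in every period. Nevertheless, Theorem 3.1 shows that all trajectories converge weakly, with gap $\mathcal O(t^{-3})$.

## 6 Conclusion

Within the class of Assumption 2.2, the compatibility of damping, time scaling and extrapolation is governed by the two explicit functions $\mu$ and $\lambda$. When $\mu\ge0$, the accelerated exponent holds on every problem exactly when $\lambda_-$ has mean zero. For almost periodic coefficients, stability, convergence and the exact accelerated rate are then all equivalent to $\lambda\ge0$. For such coefficients, problem-independent estimates hold exactly when both functions are nonnegative, already in dimension eight.

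Some questions are not settled here. The necessity of $(\mathcal C_1)$ is proved only for problem-independent estimates, and the divergent trajectories of Theorem 3.2 are infinite-dimensional. Without almost periodicity, the exact rate $\mathcal O(1/(\vartheta^2\beta))$ is bracketed by the sufficient condition $\int\lambda_-<+\infty$ and the necessary condition $\lambda_-\to0$. Corollary 4.1 also leaves open the borderline case $\inf\lambda=0$.

## References

[1] B. Zhang, X. Zhang, Tikhonov-regularized second-order primal-dual dynamics for convex-concave bilinear saddle point problems. arXiv:2601.23120 (2026).

[2] W. Su, S. Boyd, E. J. Candès, A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. J. Mach. Learn. Res. 17 (2016).

[3] U. Jang, E. K. Ryu, Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof. arXiv preprint (2025).

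[4] R. I. Boţ, J. Fadili, D.-K. Nguyen, The iterates of Nesterov's accelerated algorithm converge in the critical regimes. arXiv preprint (2025).

[5] H. Attouch, A. Cabot, Asymptotic stabilization of inertial gradient dynamics with time-dependent viscosity. J. Differential Equations 263 (2017).

[6] H. Attouch, Z. Chbani, H. Riahi, Combining fast inertial dynamics for convex optimization with Tikhonov regularization. J. Math. Anal. Appl. 457 (2018).

[7] X. He, R. Hu, Y.-P. Fang, Convergence rates of inertial primal-dual dynamical methods for separable convex optimization problems. SIAM J. Control Optim. 59 (2021).

[8] H. Attouch, Z. Chbani, J. Fadili, H. Riahi, Fast convergence of dynamical ADMM via time scaling of damped inertial dynamics. J. Optim. Theory Appl. 193 (2022); arXiv:2103.12675.

[9] R. I. Boţ, D.-K. Nguyen, Improved convergence rates and trajectory convergence for primal-dual dynamical systems with vanishing damping. J. Differential Equations 303 (2021).

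[10] X. Zeng, L. Dou, J. Chen, Accelerated first-order continuous-time algorithm for solving convex-concave bilinear saddle point problem. IFAC-PapersOnLine 53 (2020).

[11] X. He, R. Hu, Y.-P. Fang, A second order primal-dual dynamical system for a convex-concave bilinear saddle point problem. Appl. Math. Optim. 89 (2024).

[12] K.-W. Ding, J. Fliege, P. T. Vuong, Fast convergence of inertial primal-dual dynamics and algorithms for a bilinearly coupled saddle point problem. Optimization Online (2023).

[13] X. He, Y.-P. Fang, Fast primal-dual methods for convex-concave bilinear saddle point problems: continuous-time dynamics and discrete algorithms. arXiv:2606.18724 (2026).

[14] X. Sun, L. He, X.-J. Long, Tikhonov regularized inertial primal-dual dynamics for convex-concave bilinear saddle point problems. arXiv:2409.05301 (2024).

[15] H.-L. Li, Y.-B. Xiao, Tikhonov-regularized dynamics and inexact algorithms for nonlinear saddle-point problems. arXiv:2610.39133 (2026).

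[16] D. Azagra, C. Mudarra, An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces. J. Math. Anal. Appl. 446 (2017); theorem numbering as in arXiv:1603.00241.

[17] A. B. Taylor, J. M. Hendrickx, F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. 161 (2017).

[18] R. Cominetti, J. Peypouquet, S. Sorin, Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization. J. Differential Equations 245 (2008).
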